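# Finite Domination by Approximately Efficient Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka proved that a set in an ordered Banach space is dominated, up to an error $\varepsilon$, by its lower $\varepsilon$-approximately efficient points. His hypotheses are that the strictly infimal points dominate the closure of the set, and that the part of the set within a fixed distance of them lies in one compact section. He also showed that finitely many points suffice when the strictly infimal set is compact. We prove this theorem with one auxiliary closed set and one finite subcover. Under the same two hypotheses, the proof gives a finite set whether or not the strictly infimal set is compact, and it works for any convex cone in a real normed space.

**Key Words.** Vector optimization, approximately efficient points, strictly infimal points, compact sections, domination property.

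## 1. Introduction

A set in an ordered vector space may have no efficient point, and several notions of approximate efficiency have been proposed as substitutes. Gutiérrez, Jiménez and Novo [2] give a common framework for them. Existence results are available under various conditions: Németh [5] works with regular cones, and Han [3] uses finite descent chains under a positive-margin condition and a boundedness condition.

Tanaka [6] calls a point $x$ of a set $A$ lower $\varepsilon$-approximately efficient if all points of $A$ below $x$ lie within distance $\varepsilon$ of $x$. His main result [6, Theorem 3.1] assumes a domination condition and a compact section, namely (3.1) and (3.2) below. It concludes that such points dominate $A$ up to an error $\varepsilon$.

The only earlier proof of that theorem known to us is the original one, which has three stages. A local lemma is proved by contradiction at each strictly infimal point, using two chosen nets and a convergent subnet. The resulting ball is then recentered, which doubles its radius. Finally, the dominating set is constructed twice, once in general and once in the compact case, with radii $\varepsilon/2$ and $\varepsilon/4$.

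This suggests two questions. First, can all strictly infimal points be handled at once, with the single radius $\varepsilon$? Secondly, does finiteness need its own hypothesis and its own construction?

Our purpose is to show that the answers are yes and no, respectively. Let $C$ be the ordering cone and $K$ the compact section. The set

$$F=K+(\mathbf{cl}C\setminus B_\varepsilon(0))$$

is closed. It contains every point of $A\cap K$ that is not approximately efficient, and it contains no strictly infimal point. The strictly infimal points are therefore limits of approximately efficient points of $K$, and a finite subcover finishes the proof.

The definitions, the passage to $K$ and the final covering step come from [6]. Describing approximate efficiency by a set such as $C\setminus B_\varepsilon(0)$ is the viewpoint of [2]. Our contribution is to replace the local analysis of [6] by the set $F$. No result of these papers is used in our proofs.

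Section 2 fixes the terminology and proves the existence result. Section 3 proves the domination theorem. Section 4, which is not needed for that proof, shows what compactness of the strictly infimal set does add.

## 2. Infimal Points and Approximately Efficient Points

Throughout, $X$ is a real normed space and $C\subset X$ is a convex cone containing $0$. In particular, $C+\mathbf{cl}C\subset\mathbf{cl}C$. In [6], $X$ is also complete and $C$ is *acute*, meaning that $\mathbf{cl}C\cap(-\mathbf{cl}C)=\{0\}$. We assume neither unless we say so.

We write $B_r(x)$ for the open ball with center $x$ and radius $r$. If the balls in [6] are read as closed, the hypotheses of its theorems become stronger and the conclusions weaker, so that reading is covered too.

**Definition 2.1** ([6])**.** Let $A\subset X$ and $\varepsilon>0$. The sets of *strictly infimal points* and of *lower $\varepsilon$-approximately efficient points* of $A$ are, respectively,

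$$\mathbf{Inf_s}A:=\{x\in\mathbf{cl}A\mid \mathbf{cl}A\cap(x-\mathbf{cl}C)=\{x\}\},$$

$$\mathbf{proxmin}_C(A\mid\varepsilon):=\{x\in A\mid A\cap(x-C)\subset B_\varepsilon(x)\}.$$

We need two textbook facts, and include their proofs.

**(a)** *If $K$ is compact and $E$ is closed, then $K+E$ is closed.* We may assume that both sets are nonempty. If $x\notin K+E$, the continuous function $k\mapsto\operatorname{dist}(x-k,E)$ is positive on $K$. It has a minimum $\delta>0$ there, and $B_\delta(x)$ misses $K+E$.

**(b)** *For $M\subset X$ and $\varepsilon>0$, we have $\mathbf{cl}M+B_\varepsilon(0)=M+B_\varepsilon(0)$.* Indeed, the open ball $B_\varepsilon(x)$ meets $\mathbf{cl}M$ exactly when it meets $M$.

**Theorem 2.1.** *Let $A\subset X$ and $y_0\in X$ be such that $K:=\mathbf{cl}A\cap(y_0-\mathbf{cl}C)$ is compact. Let $\varepsilon>0$ and $Q:=K\cap\mathbf{proxmin}_C(A\mid\varepsilon)$. Then*

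$$\mathbf{Inf_s}A\cap\mathbf{cl}(A\cap K)\subset\mathbf{cl}Q. \tag{2.1}$$

**Proof.** The set $F:=K+(\mathbf{cl}C\setminus B_\varepsilon(0))$ is closed by (a). Each of its points is a point of $\mathbf{cl}A$ plus a nonzero vector of $\mathbf{cl}C$, so $F\cap\mathbf{Inf_s}A=\emptyset$.

If $x\in(A\cap K)\setminus Q$, there is $z\in A$ with $x-z\in C\setminus B_\varepsilon(0)$. Since $z\in x-C\subset y_0-\mathbf{cl}C$, we have $z\in K$, and hence $x\in F$. Thus $A\cap K\subset Q\cup F$. Taking closures gives $\mathbf{cl}(A\cap K)\subset\mathbf{cl}Q\cup F$, and intersecting with $\mathbf{Inf_s}A$ gives (2.1). ∎

The following special case contains the existence theorem [6, Theorem 2.1].

**Corollary 2.1.** *Let $A$, $y_0$ and $K$ be as in Theorem 2.1. Suppose that $x_0\in\mathbf{Inf_s}A$ and that $A\cap B_r(x_0)\subset y_0-\mathbf{cl}C$ for some $r>0$. Then $x_0$ lies in the closure of $\mathbf{proxmin}_C(A\mid\varepsilon)$ for every $\varepsilon>0$.*

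**Proof.** Since $x_0\in\mathbf{cl}A$, we have $x_0\in\mathbf{cl}(A\cap B_r(x_0))\subset\mathbf{cl}(A\cap K)$. Now apply (2.1). ∎

## 3. Finite Domination Property

We now prove [6, Theorem 3.1], with a finite dominating set in all cases.

**Theorem 3.1.** *Let $A\subset X$ satisfy*

$$\mathbf{cl}A\subset\mathbf{Inf_s}A+\mathbf{cl}C. \tag{3.1}$$

*Suppose that, for some $y_0\in X$ and $r>0$, the section $K:=\mathbf{cl}A\cap(y_0-\mathbf{cl}C)$ is compact and*

$$A\cap(\mathbf{Inf_s}A+B_r(0))\subset y_0-\mathbf{cl}C. \tag{3.2}$$

*Then for every $\varepsilon>0$ there is a finite set $P\subset\mathbf{proxmin}_C(A\mid\varepsilon)$ such that*

$$A\subset\mathbf{cl}A\subset P+B_\varepsilon(0)+C. \tag{3.3}$$

**Proof.** By (3.2), each $x_0\in\mathbf{Inf_s}A$ lies in $\mathbf{cl}(A\cap B_r(x_0))\subset\mathbf{cl}(A\cap K)$. Theorem 2.1 therefore gives $\mathbf{Inf_s}A\subset\mathbf{cl}Q$, where $Q=K\cap\mathbf{proxmin}_C(A\mid\varepsilon)$.

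The set $\mathbf{cl}Q\subset K$ is compact and is covered by the open balls $B_\varepsilon(q)$, $q\in Q$. Hence $\mathbf{cl}Q\subset P+B_\varepsilon(0)$ for some finite $P\subset Q$. By (3.1) and (b),

$$\mathbf{cl}A\subset\mathbf{Inf_s}A+\mathbf{cl}C\subset P+B_\varepsilon(0)+\mathbf{cl}C=P+B_\varepsilon(0)+C. \tag{3.4}$$

∎

**Remark 3.1.** The statement in [6] has the same hypotheses on $A$. It takes $0<\varepsilon\le r$ and asserts finiteness only when $\mathbf{Inf_s}A$ is compact, so Theorem 3.1 contains it. Our proof uses (3.2) only through the inclusion $\mathbf{Inf_s}A\subset\mathbf{cl}(A\cap K)$.

We also recover [6, Corollary 3.1], in which $\mathbf{Inf_s}A$ need not lie in a single section.

**Corollary 3.1.** *Let $C$ be acute with $\mathbf{int}C\ne\emptyset$. Let $A\subset X$ be such that $\mathbf{cl}A\cap(y-\mathbf{cl}C)$ is compact or empty for every $y\in X$. Then for every $\varepsilon>0$, some $P\subset\mathbf{proxmin}_C(A\mid\varepsilon)$ satisfies (3.3). If $\mathbf{Inf_s}A$ is compact, $P$ can be taken finite.*

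**Proof.** Condition (3.1) follows from a classical argument (see [1, 4]). For $x\in\mathbf{cl}A$, order the compact set $L:=\mathbf{cl}A\cap(x-\mathbf{cl}C)$ by the cone $\mathbf{cl}C$. As $z$ runs through a chain in $L$, the sets $L\cap(z-\mathbf{cl}C)$ are nested, nonempty and compact, so the chain has a lower bound in $L$. Zorn's lemma gives a minimal element $x_0$ of $L$. Since $\mathbf{cl}A\cap(x_0-\mathbf{cl}C)\subset L$, this element belongs to $\mathbf{Inf_s}A$, and $x\in x_0+\mathbf{cl}C$.

Fix $c\in\mathbf{int}C$. Corollary 2.1 applies to each $x_0\in\mathbf{Inf_s}A$ with $y_0=x_0+c$. Thus the balls of radius $\varepsilon$ centered in $\mathbf{proxmin}_C(A\mid\varepsilon)$ cover $\mathbf{Inf_s}A$. Let $P$ consist of all these centers, or of those of a finite subcover when $\mathbf{Inf_s}A$ is compact. Then (3.4) holds. ∎

## 4. Approximately Efficient Points and Uniform Separation

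Theorem 3.1 does not need $\mathbf{Inf_s}A$ to be compact. When it is compact, it stays a positive distance away from $F$, and we obtain a uniform statement.

**Proposition 4.1.** *Under the hypotheses of Theorem 3.1, let $\mathbf{Inf_s}A$ be compact. Then for every $\varepsilon>0$ there is $\delta>0$ such that*

$$A\cap(\mathbf{Inf_s}A+B_\delta(0))\subset\mathbf{proxmin}_C(A\mid\varepsilon). \tag{4.1}$$

**Proof.** Take $F$ and $Q$ from Theorem 2.1 and its proof. The compact set $\mathbf{Inf_s}A$ misses the closed set $F$, so $\mathbf{Inf_s}A+B_\delta(0)$ misses $F$ for some $\delta\in(0,r]$. By (3.2), the left side of (4.1) lies in $(A\cap K)\setminus F\subset Q$. ∎

**Example 4.1.** In the Euclidean plane with $C=[0,\infty)^2$, let

$$A=\{(t,1-t)\mid 0\le t\le1\}\cup\{(1,-1)\}.$$

Then $\mathbf{Inf_s}A=A\setminus\{(1,0)\}$ is not compact, but the hypotheses of Theorem 3.1 hold with $y_0=(1,1)$. So these hypotheses do not imply the compactness assumed for finiteness in [6]. Moreover, $(1,0)$ lies in the closure of $\mathbf{Inf_s}A$ and is not lower $\varepsilon$-approximately efficient for $\varepsilon\le1$. Hence compactness cannot be omitted from Proposition 4.1.

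## 5. Conclusions

We have derived Tanaka's domination theorem by taking closures in the inclusion $A\cap K\subset Q\cup F$ and then taking a finite subcover. Compared with the proof in [6]:

(i) one closed set replaces the local argument by contradiction, with its two nets and its subnet;

(ii) the radius $\varepsilon$ is never doubled or subdivided;

(iii) under (3.1) and (3.2) with a compact section, one construction gives both domination and finiteness, without compactness of $\mathbf{Inf_s}A$;

(iv) Theorems 2.1 and 3.1 hold for every $\varepsilon>0$, and need neither a complete space nor an acute cone.

## References

[1] J. M. Borwein, *On the Existence of Pareto Efficient Points*, Math. Oper. Res. **8** (1983) 64–73.

[2] C. Gutiérrez, B. Jiménez and V. Novo, *A Unified Approach and Optimality Conditions for Approximate Solutions of Vector Optimization Problems*, SIAM J. Optim. **17** (2006) 688–710.

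[3] Y. Han, *Existence of Optimal Points with respect to Improvement Sets without Compactness Assumptions*, arXiv:2612.31950 (2026).

[4] D. T. Luc, *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems **319** (Springer-Verlag, Berlin, 1989).

[5] A. B. Németh, *Near to Minimality in Ordered Vector Space*, Mathematica (Cluj) **23(46)** (1981) 239–243.

[6] T. Tanaka, *Approximately Efficient Solutions for Vector Optimization Problems*, RIMS Kôkyûroku **899** (1995) 159–166.
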